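# A Sharp Threshold at Factor Two for Learning Minimal Constraints in Inverse Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Any expert becomes optimal once everything it does not do is forbidden, so Inverse Constrained Reinforcement Learning (ICRL) asks for the *smallest* constraint set that explains the expert. We determine how much exploration this takes in an unknown environment with $S$ states, $A$ actions and effective horizon $H$. The answer changes abruptly at approximation factor two. For every fixed $\alpha<2$, finding an $\varepsilon$-accurate explanation at most $\alpha$ times the minimum size takes about $HS^2A/\varepsilon^2$ transitions, as many as reward-free exploration. For every fixed $\alpha\ge2$, it takes about $H(SA/\varepsilon^2+S^2A/\varepsilon)$, which at high accuracy is the cost of ordinary reinforcement learning. The upper bounds need no generative model. The lower bounds hold even with one, and match up to an arbitrarily small power of $S$.

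## 1 Introduction

ICRL infers the restrictions under which an expert maximizes a known reward (Scobee & Sastry, 2020; Malik et al., 2021). Its main difficulty is conservatism: forbidding every undemonstrated action explains the expert perfectly and teaches nothing. Yue, Li & Liu (2025) therefore define the solutions of an ICRL problem as the feasible costs that restrict the fewest state-action pairs. They ask how an agent should explore to find them.

Their guarantees bound the error in cost values. Such bounds do not control how many pairs a learned cost forbids, since that number is discontinuous in the cost. They also leave lower bounds open. The statistical price of minimality has thus remained unknown.

This paper determines that price for hard constraints. Let $k^\star$ be the size of the smallest set of pairs whose prohibition makes the expert optimal. Let $n^\star(\alpha,\varepsilon)$ be the minimax number of transitions needed to find at most $\alpha k^\star$ pairs whose prohibition makes it $\varepsilon$-optimal. Values are normalized to $[0,1]$.

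**Theorem 1.1 (Sharp Threshold).** *Define*
$$
\Psi_\alpha=\begin{cases}\dfrac{HS^2A}{\varepsilon^2},&1\le\alpha<2,\\[2mm] \dfrac{HSA}{\varepsilon^2}+\dfrac{HS^2A}{\varepsilon},&\alpha\ge2.\end{cases}
$$
*Then $n^\star(\alpha,\varepsilon)\le\widetilde O(\Psi_\alpha)$ for all parameters. Conversely, fix $\alpha\ge1$ and $\beta\in(0,1)$. If $S$ is large enough, $2\le A\le S^{1/\beta}$, $H\ge\ln^2S$ and $\varepsilon\le S^{-\beta}$, then $n^\star(\alpha,\varepsilon)\ge S^{-\beta}\Psi_\alpha$.*

Relaxing the factor from $1$ to $1.99$ therefore saves essentially nothing. Relaxing it to $2$ saves a factor of about $\min\{S,1/\varepsilon\}$. No larger constant saves more.

The upper bound comes from an algorithm we call Propose-Then-Certify (PTC). It first fits a smallest constraint set to an empirical model. This set may be overfitted and fail in the true model. Its empirical value function nevertheless lets fresh data certify the union of this set with the unknown optimal one. The lower bound below two builds an erasure decoder into the environment, which forces any small explanation to commit to a single codeword.

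## 2 Related Work

**Inverse Constrained Reinforcement Learning.** Chou et al. (2018) infer constraints from trajectories that outperform the expert. Scobee & Sastry (2020) add constraints greedily in a known model, with a coverage guarantee. The closest work is Yue, Li & Liu (2025), whose problem we study. Their accuracy criterion concerns the cost values of an entire feasible set, so their bounds and ours are not directly comparable. For known shortest-path problems, minimizing the number of deletions is the NP-complete Force Path Cut problem (Miller et al., 2021).

**Exploration in Inverse Reinforcement Learning.** Lindner et al. (2022), Metelli et al. (2023) and Lazzati et al. (2024) bound the cost of recovering or classifying *all* compatible rewards. The lower bounds in the latter two are quadratic in $S$, as for reward-free exploration (Jin et al., 2020). They do not apply to a learner that returns one explanation. Reward-free exploration followed by exhaustive search solves our problem with $\widetilde O(S^2A/\varepsilon^2)$ episodes (Zhang et al., 2021). This is the best previous bound we know, for any $\alpha$. Learning one near-optimal policy from a generative model takes $\widetilde\Theta(HSA/\varepsilon^2)$ transitions in our normalization (Azar et al., 2013).

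**Techniques.** Our exploration routine combines the $1/N$ bonuses of Ménard et al. (2021) with the soft truncation of Zhang et al. (2021). Reference value functions are a standard variance-reduction device (Sidford et al., 2018). Two-step procedures that beat every proper learner are known in aggregation (Audibert, 2007), and Zhang et al. (2024) separate proper from randomized multi-distribution learning. Our lower bounds use moment matching (Raskhodnikova et al., 2009; Cai & Low, 2011). They also use locally decodable codes with expander-based distance amplification (Alon et al., 1995; Kopparty et al., 2017).

## 3 Preliminaries

**Notation.** For a transition kernel $Q$ and a function $f$ on states, $Qf$ and $\sigma_Q(f)$ are the mean and standard deviation of $f$ at the next state. Both are functions of $(s,a)$, and inequalities between such functions hold at every pair. We write $h^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$ and recall that $h^2\le\min\{2,\mathrm{KL}\}$. The notation $\widetilde O$ hides polylogarithmic factors in $S,A,H,1/\varepsilon,1/\delta$.

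**Environment.** The reward $r\in[0,1]^{\mathcal S\times\mathcal A}$, initial distribution $\mu_0$ and discount $\gamma=1-1/H$ are known. The kernel $P$ is unknown. The value of a policy under a kernel $Q$ is
$$J_Q(\pi)=(1-\gamma)\,\mathbb E_{\mu_0,\pi,Q}\sum_{t\ge0}\gamma^tr(s_t,a_t).$$

**Hard constraints.** The expert $\pi^E$ is a stationary, possibly stochastic policy with value $v=J_P(\pi^E)$. A *constraint set* $C$ is a set of pairs with $\pi^E(a|s)=0$. It is the support of a cost with budget zero. Let $V_{Q,C}\in[0,1]^{\mathcal S}$ be the optimal value function under $Q$ once the pairs in $C$ are removed, and let $J_Q(C)=\mu_0V_{Q,C}$.

**Interaction.** The learner moves through the environment, may reset to $\mu_0$, and may query $\pi^E(\cdot|s)$ at any visited state. We count transitions. For the lower bounds it is also given the whole expert policy and a generative model.

## 4 Learning Minimal Constraints

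### 4.1 Minimal Feasible Sets

**Definition 4.1.** A constraint set $C$ is *$\varepsilon$-feasible* if $J_P(C)\le v+\varepsilon$, and *feasible* if $J_P(C)=v$. We assume that a feasible set exists. Let $C^\star$ be a smallest one, and let $k^\star=|C^\star|$.

This is Definition 4.2 of Yue, Li & Liu (2025) for hard constraints, with optimality measured from $\mu_0$ as in their objective. Their subsequent analysis works state by state and restricts every action with positive reward advantage. From $\mu_0$, the minimum can be far smaller: forbidding one doorway makes all the pairs behind it irrelevant.

**Definition 4.2 (Optimality Criterion).** A learner is *$(\alpha,\varepsilon,\delta)$-correct* if, on every instance, with probability at least $1-\delta$ it returns an $\varepsilon$-feasible set of size at most $\alpha k^\star$. It does not know $k^\star$. We let $n^\star(\alpha,\varepsilon)$ be the smallest transition budget of an $(\alpha,\varepsilon,1/3)$-correct learner.

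### 4.2 Estimating Transition Dynamics

An *episode* starts from $\mu_0$ and ends with probability $1-\gamma$ after each transition. The reward at its last step has mean $J_P(\pi)$. For a budget of $K$ episodes, set
$$T=K\lceil H\ln(K/\delta)\rceil,\qquad \iota=\ln(2SAT/\delta).$$
Given visit counts $N(s,a)$, let $\widehat P$ be the empirical kernel, with arbitrary rows at unvisited pairs. Define the *uncertainty*
$$u(s,a)=\min\{1,\,8S\iota/N(s,a)\}.$$
A kernel $Q$ is *plausible* if $\mathrm{KL}(\widehat P(\cdot|s,a)\,\|\,Q(\cdot|s,a))\le u(s,a)/4$ wherever $u(s,a)<1$.

Imagine that each step of an episode rings an alarm independently with probability $u(s_t,a_t)$. Let $p_Q^\pi(u)$ be the probability that some alarm rings under $\pi$ and $Q$. It is monotone in $u$, and $p_Q^\pi(\max\{u_1,u_2\})\le p_Q^\pi(u_1)+p_Q^\pi(u_2)$.

**Lemma 4.3.** *If $Q$ and $Q'$ are plausible, then $h^2(Q,Q')\le2u$, and every policy satisfies*
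$$p^\pi_{Q'}(u)\le9p^\pi_Q(u),\qquad |J_Q(\pi)-J_{Q'}(\pi)|=O\Big(\sqrt{p_Q^\pi(u)}\Big).$$

### 4.3 Error Propagation

If all alarm probabilities are at most $\zeta$, Lemma 4.3 evaluates every constraint set to accuracy $\sqrt\zeta$. The next lemma does much better for a union of two sets.

**Lemma 4.4 (Cross-Certification).** *Let $P,P',Q$ be kernels, $C,C'$ constraint sets, $u\in[0,1]^{\mathcal S\times\mathcal A}$ and $\zeta\le1$. Put $V=V_{P,C}$ and $W=V_{P',C'}$. Suppose that*

*(a) $h^2(P,Q)\le2u$ and $h^2(P',Q)\le2u$;*

*(b) $|(P'-P)V|+|(Q-P)W|\le2\big(\sigma_Q(V)+\sigma_Q(W)\big)\sqrt{u/S}+9u$;*

*(c) $p_Q^\pi(u)\le\zeta$ for every policy $\pi$.*

*Then*
$$J_Q(C\cup C')\le\max\{J_P(C),J_{P'}(C')\}+O\big(\sqrt{\zeta/S}+\zeta\big).$$

The lemma does not require $(P'-P)W$ to be small. So $P'$ may be an empirical model and $C'$ a set overfitted to it.

Intuitively, both $V$ and $W$ are upper bounds for any policy that avoids both sets. If that policy is nearly as good as the expert, both bounds are nearly tight along its trajectories. Then $W-V$ has little variance there, and $W$ can stand in for the unknown $V$.

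## 5 Efficient Exploration for Minimal Constraints

**Algorithm 1 (Propose-Then-Certify).** Let $\varepsilon'=\varepsilon/5$.

*Subroutine Explore.* Start with an empty dataset and run $K$ episodes. Before each, compute $\widehat P$ and $u$, and choose a policy maximizing $p^\pi_{\widehat P}(u)$. Return the final $(\widehat P,u)$.

1. **Query.** Call Explore, and let $\mathcal U$ be the set of non-expert pairs at the states where it acted. Then follow the expert for $K$ episodes, and let $\widehat v$ be the average reward at their last steps.
2. **Propose.** Call Explore to obtain $(\widehat P_1,u_1)$. Choose a smallest $C_1\subseteq\mathcal U$ with $J_{\widehat P_1}(C_1)\le\widehat v+3\varepsilon'$. Set $W=V_{\widehat P_1,C_1}$.
3. **Certify.** Call Explore to obtain $(\widehat P_2,u_2)$. Let $\mathcal Q$ contain the kernels $Q$ that are plausible for both datasets and satisfy
$$|(\widehat P_2-Q)W|\le\sigma_Q(W)\sqrt{u_2/S}+u_2.$$
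Choose a smallest $C_2\subseteq\mathcal U$ with $\sup_{Q\in\mathcal Q}J_Q(C_1\cup C_2)\le\widehat v+4\varepsilon'$. Return $C_1\cup C_2$.

The algorithm aborts if a required set does not exist or an episode exceeds $T/K$ steps. It therefore uses at most $4T$ transitions.

### 5.1 Exploration via Reducing Alarms

Maximizing the alarm probability is a discounted planning problem in which an alarm pays one and ends the process.

**Lemma 5.1.** *With probability at least $1-3\delta$, a call to Explore does not abort, $P$ is plausible for its data, and every plausible $Q$ satisfies $\max_\pi p^\pi_Q(u)\le\zeta$, where $\zeta=O(S^2A\iota^2/K)$.*

**Theorem 5.2 (Sample Complexity of Exact Minimality).** *With $K=\widetilde O(S^2A/\varepsilon^2)$, returning $C_1$ after Step 2 is $(1,\varepsilon,\delta)$-correct and uses $\widetilde O(HS^2A/\varepsilon^2)$ transitions.*

### 5.2 Certification via a Second Constraint Set

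**Theorem 5.3 (Sample Complexity of PTC).** *With $K=\widetilde O(SA/\varepsilon^2+S^2A/\varepsilon)$, PTC is $(2,\varepsilon,\delta)$-correct and uses*
$$\widetilde O\Big(\frac{HSA}{\varepsilon^2}+\frac{HS^2A}{\varepsilon}\Big)$$
*transitions.*

## 6 Lower Bounds

**Theorem 6.1.** *Under the conditions in the second half of Theorem 1.1, every $(\alpha,\varepsilon,1/3)$-correct learner needs at least $S^{-\beta}\Psi_\alpha$ transitions. This holds with a generative model and a known expert. It also holds if the expert is promised to be optimal from every state under some constraint set.*

For $\alpha<2$, the hard instance has about $SA$ candidate actions. One of them is special, and deciding whether a given candidate is special takes about $HS/\varepsilon^2$ samples. Every explanation of size below twice the minimum must reveal which candidate is special.

These instances use stochastic experts. For exact minimality a deterministic expert suffices, and the loss is only polylogarithmic.

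**Theorem 6.2.** *Fix $\beta\in(0,1)$. Let $S$ be large enough, $2\le A\le S^{1/\beta}$, $H\ge\ln^2S$ and $\varepsilon\le1/S$. Even for deterministic experts, every $(1,\varepsilon,1/3)$-correct learner needs $HS^2A/(\varepsilon^2\ln^{O(1)}S)$ transitions.*

Theorems 5.2, 5.3 and 6.1 together give Theorem 1.1.

## 7 Conclusions

**Summary.** The sample complexity of minimal constraint inference has two regimes, separated at factor two. Below two it is that of reward-free exploration. From two onward its leading term is that of ordinary reinforcement learning.

**Limitations and Future Work.** The results are statistical. Steps 2 and 3 are combinatorial searches, and we claim no polynomial running time. Theorem 6.1 loses a factor $S^\beta$ and does not cover constant $\varepsilon$. The case of deterministic experts with $1<\alpha<2$ remains open, as do soft constraints. Finally, a minimal explanation need not be the expert's true constraint, so it does not by itself guarantee safety on new tasks.

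## 8 Discussions

**Restricted Hypothesis Spaces.** Yue, Li & Liu (2025) ask about restricting the admissible constraints in advance. Suppose the expert is known, and let $\mathcal H$ be any family of constraint sets with a feasible member. Let Steps 2 and 3 search over $\mathcal H$. The proof of Theorem 5.3 applies with that member in place of $C^\circ$. PTC then returns an $\varepsilon$-feasible union of two members, with the same sample bound whatever the size of $\mathcal H$.

**Set Recovery.** Recovering the whole feasible set is often motivated as a way to postpone the choice of a constraint. Our lower bound shows that making this choice first does not lower the worst-case cost of exploration, if the chosen constraint must be nearly minimal.

# Appendix

## A Proofs of the Upper Bounds

For a policy $\pi$, a kernel $Q$ and uncertainty $u$, write
$$\langle g\rangle=\mathbb E_{\mu_0,\pi,Q}\sum_{t\ge0}\gamma^t\Big[\prod_{t'<t}(1-u(s_{t'},a_{t'}))\Big]g(s_t,a_t).$$
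This is the expected sum of $g$ over an episode stopped at its first alarm. In particular, $\langle u\rangle=p^\pi_Q(u)$.

### A.1 Proof of Lemma 4.3

Where $u<1$, the triangle inequality through $\widehat P$ gives $h(Q,Q')\le\sqrt u$. Where $u=1$, we have $h^2\le2=2u$.

Write $p=p_Q^\pi(u)$ and $\widehat p=p^\pi_{\widehat P}(u)$. Record an episode until its first alarm or its end, recording a next state only when neither occurs. By the chain rule, the KL divergence between the laws of this record under $\widehat P$ and $Q$ is
$$\big\langle\gamma(1-u)\,\mathrm{KL}(\widehat P\|Q)\big\rangle\le\widehat p/4,$$
with $\langle\cdot\rangle$ taken under $\widehat P$. Pairs with $u=1$ contribute nothing.

Data processing gives $(\sqrt p-\sqrt{\widehat p})^2\le\widehat p/4$. Hence $\widehat p/4\le p\le9\widehat p/4$. The same holds for $Q'$, which gives the factor $9$.

When no alarm rings, the record determines the last reward. Pinsker's inequality thus gives
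$$|J_Q(\pi)-J_{\widehat P}(\pi)|\le\sqrt{\widehat p/8}+p+\widehat p.$$
Apply this to $Q'$ as well and add. ∎

### A.2 Proof of Lemma 4.4

We first record two inequalities. For distributions $p,q$ with $h=h(p,q)$, and $|f|\le1$,
$$|(p-q)f|\le2h\,\sigma_q(f)+2h^2,\qquad\sigma_p(f)\le\sigma_q(f)+2h.\tag{1}$$
To see them, center $f$ under $q$, so that $|f|\le2$, and put $\Delta=\sqrt p-\sqrt q$. The first follows from $p-q=2\sqrt q\,\Delta+\Delta^2$ and Cauchy–Schwarz. The second follows from $\sigma_p(f)\le\|\sqrt p\,f\|_2$ and the triangle inequality.

Let $\pi$ be optimal under $Q$ with $C\cup C'$ removed, and let $J=J_Q(\pi)$. We may assume $J\ge\max\{\mu_0V,\mu_0W\}$, since otherwise there is nothing to prove. Take $\langle\cdot\rangle$ under $\pi$ and $Q$. Put $\bar r=(1-\gamma)r$ and $\|f\|^2=\gamma^2\langle\sigma_Q^2(f)\rangle$.

**Step 1: variances are controlled by Bellman residuals.** Telescoping gives $\langle f-\gamma(1-u)Qf\rangle=\mu_0f$. So, for $|f|\le1$,
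$$|\langle f-\gamma Qf\rangle-\mu_0f|\le\zeta.\tag{2}$$
Applying this to the value function of $\pi$ gives $|\langle\bar r\rangle-J|\le\zeta$. Also $\langle\bar r\rangle\le1$. Next,
$$\gamma^2\sigma_Q^2(f)\le(\gamma Qf^2-f^2)+\big(f^2-(\gamma Qf)^2\big).$$
Applying (2) to $f^2$ yields
$$\|f\|^2\le\zeta+2\langle|f-\gamma Qf|\rangle.\tag{3}$$

**Step 2: both residuals are almost nonnegative.** Define
$$e_V=V-\bar r-\gamma QV,\qquad e_W=W-\bar r-\gamma QW,\qquad f=W-V.$$
On the pairs used by $\pi$, we have both $V\ge\bar r+\gamma PV$ and $W\ge\bar r+\gamma P'W$. On those pairs,
$$
\begin{aligned}
e_V&\ge\gamma\big[(P-Q)W-(P-Q)f\big],\\
e_W&\ge\gamma\big[(P'-P)V+(P-Q)W+(P'-Q)f-(P-Q)f\big].
\end{aligned}
$$
Both residuals are therefore at least $-\xi$, where
$$\xi=\gamma\big(|(P'-P)V|+|(P-Q)W|+|(P'-Q)f|+|(P-Q)f|\big).$$
Let $E=\langle\xi\rangle$. By (a), (b), (1) and Cauchy–Schwarz,
$$E\le2\sqrt{\zeta/S}\,(\|V\|+\|W\|)+6\sqrt\zeta\,\|f\|+17\zeta.\tag{4}$$

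**Step 3: both residuals are small.** By (2) and the assumption on $J$,
$$\langle e_V\rangle\le\mu_0V-J+2\zeta\le2\zeta,\tag{5}$$
and likewise $\langle e_W\rangle\le2\zeta$. Since $|e|\le e+2\xi$ whenever $e\ge-\xi$, both $\langle|e_V|\rangle$ and $\langle|e_W|\rangle$ are at most $2\zeta+2E$.

Now $f-\gamma Qf=e_W-e_V$, so (3) gives
$$\|f\|^2\le9\zeta+8E,\qquad\|V\|^2,\|W\|^2\le2+5\zeta+4E.$$
Substituting into (4) gives $E=O(\sqrt{\zeta/S}+\sqrt{\zeta E}+\zeta)$, and hence $E=O(\sqrt{\zeta/S}+\zeta)$. Finally, $\langle e_V\rangle\ge-E$ and (5) give $J\le\mu_0V+2\zeta+E$. ∎

### A.3 Proof of Lemma 5.1

All episodes have length at most $T/K$, except with probability $\delta$.

Draw an i.i.d. sequence of next states for each pair in advance. The empirical distribution of the first $n$ draws has KL divergence above $t$ from the truth with probability at most $(n+1)^Se^{-nt}$ (Cover & Thomas, 2006, Theorem 11.2.1). Take $t=2S\iota/n$ and a union bound over pairs and $n\le T$. Except with probability $\delta$, the kernel $P$ is plausible at all times.

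Let $u_e$ and $\pi_e$ be the uncertainty and policy in episode $e$, and let $u\le u_e$ be the final uncertainty. Using Lemma 4.3 twice and the choice of $\pi_e$,
$$\max_\pi p_P^\pi(u)\le\max_\pi p_P^\pi(u_e)\le81\,p_P^{\pi_e}(u_e).\tag{6}$$

Let $m_e(s,a)$ count the visits in episode $e$, and put $Y_e=\min\{1,\sum_{s,a}m_eu_e\}$. Its conditional mean given the past, $\bar Y_e$, is at least $p_P^{\pi_e}(u_e)$. Since $Y_e\in[0,1]$, the process $\exp\sum_e(\bar Y_e/2-Y_e)$ is a supermartingale. Except with probability $\delta$,
$$\sum_e\bar Y_e\le2\sum_eY_e+2\ln(1/\delta).$$

For a pair with $N_e\ge1$ earlier visits,
$$\min\{1,m_eu_e\}\le8S\iota\min\{1,m_e/N_e\}\le16S\iota\ln(N_{e+1}/N_e).$$
The episode that first visits the pair contributes at most one. Hence $\sum_eY_e\le SA(1+16S\iota\ln T)$. Sum (6) over $e$, and use Lemma 4.3 to pass from $P$ to any plausible $Q$. ∎

### A.4 Proof of Theorems 5.2 and 5.3

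Fix $C^\star$, and let $C^\circ=C^\star\cap\mathcal U$ and $V=V_{P,C^\circ}$.

**The good event.** The function $V$ is determined before the data of Step 2 are collected, and $W$ before those of Step 3. Apply Bernstein's inequality to the pre-drawn sequences, with a union bound over pairs and counts. Except with probability $2\delta$,
$$|(\widehat P_1-P)V|\le\sigma_P(V)\sqrt{u_1/S}+u_1,\qquad|(\widehat P_2-P)W|\le\sigma_P(W)\sqrt{u_2/S}+u_2.\tag{7}$$
These are trivial where the uncertainty is one.

We also assume that Lemma 5.1 holds for all three calls, that the expert episodes do not abort, and that $|\widehat v-v|\le\varepsilon'$. The last follows from Hoeffding's inequality. The total failure probability is $O(\delta)$, and we rescale $\delta$ at the end.

Since $\zeta=O(S^2A\iota^2/K)$, we can choose $K=\widetilde O(SA/\varepsilon^2+S^2A/\varepsilon)$ so that $2\zeta\le\varepsilon'$ and the error term of Lemma 4.4, with $2\zeta$ in place of $\zeta$, is at most $\varepsilon'$.

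**Step 1 loses little.** Take a policy avoiding $C^\circ$, and make it follow the expert at every state where the first call did not act. It then avoids $C^\star$. Its value changes by at most the probability that an episode takes a step at such a state. The first call's uncertainty is one there, so this probability is at most $\zeta$. Thus
$$J_P(C^\circ)\le v+\varepsilon'\le\widehat v+2\varepsilon'.$$

**Step 2 returns at most $k^\star$ pairs.** Apply Lemma 4.4 with $P'=P$, $C=C'=C^\circ$, $Q=\widehat P_1$ and $u=u_1$. Conditions (a) and (c) follow from Lemmas 4.3 and 5.1. By (1), $\sigma_P\le\sigma_Q+3\sqrt u$, so (7) gives (b). We obtain $J_{\widehat P_1}(C^\circ)\le\widehat v+3\varepsilon'$. Hence $C_1$ exists and $|C_1|\le k^\star$.

Lemma 4.3 now gives $J_P(C_1)\le v+4\varepsilon'+O(\sqrt\zeta)$. Increasing $K$ to $\widetilde O(S^2A/\varepsilon^2)$ proves Theorem 5.2.

**Step 3 adds at most $k^\star$ pairs.** Fix any $Q\in\mathcal Q$. Apply Lemma 4.4 with $P'=\widehat P_1$, $C=C^\circ$, $C'=C_1$ and $u=\max\{u_1,u_2\}$.

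Condition (a) holds because all three kernels are plausible for the data of Step 2. Condition (c) holds with $2\zeta$. For (b), combine (7), the definition of $\mathcal Q$ and $\sigma_P\le\sigma_Q+3\sqrt u$:
$$|(\widehat P_1-P)V|\le\sigma_Q(V)\sqrt{u/S}+4u,\qquad|(Q-P)W|\le2\sigma_Q(W)\sqrt{u/S}+5u.$$
The lemma gives $J_Q(C_1\cup C^\circ)\le\widehat v+4\varepsilon'$. Hence $C_2$ exists and $|C_2|\le k^\star$.

Finally, $P\in\mathcal Q$ by (7). Therefore $J_P(C_1\cup C_2)\le\widehat v+4\varepsilon'\le v+\varepsilon$. ∎

## B Proofs of the Lower Bounds

Throughout this appendix, constants may depend on $\alpha$ and $\beta$, and $S$ is sufficiently large. Auxiliary symbols are local to this appendix.

### B.1 From Networks to ICRL Instances

A *network* is a finite acyclic MDP with a root. We call its states *nodes* and its actions *moves*. Its terminal nodes are WIN, LOSE and a collection of *switches*. Given a set $X$ of *closed* switches, the *loss* $\ell_X(z)$ is the minimum probability, starting at $z$, of ending at LOSE or at a closed switch.

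**Lemma B.1.** *Consider networks on a common graph with at most $S/\ln^3S$ nodes, at most $SA/\ln^3S$ moves and depth $O(\ln S)$. Fix an integer $0\le k\le S/\ln^3S$ and $\ell^*\in[0,1]$. Each network yields an ICRL instance with parameters $(S,A,\gamma)$, in which every switch is identified with a non-expert pair. Write $X(C)$ for the switches in $C$. For a constant $c_1$:*

*(E1) If $|X|\le k$ and $\ell_X(\mathrm{root})\ge\ell^*$, then $X$ is feasible.*

*(E2) If $C$ is $\varepsilon$-feasible and $|C|\le\alpha k$, then $\ell_{X(C)}(\mathrm{root})\ge\ell^*-c_1\varepsilon$.*

*(E3) The reward, $\mu_0$ and the expert do not depend on the move probabilities. Each generative query can be simulated by sampling at most one move, and it needs that sample only with probability $\theta\le\ln^2S/H$.*

*(E4) The expert is optimal from every state when all non-expert pairs are forbidden.*

*Proof.* Give WIN one move to each of $\lfloor\alpha k\rfloor+1$ new switches. Its loss stays zero whenever at most $\alpha k$ switches are closed. Replace each node having $m>A$ moves by a balanced $A$-ary decision tree with at most $1+2m/A$ nodes. The network now has $O(S/\ln^3S)$ nodes and depth $D=O(\ln^2S)$.

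First use the discount $\gamma_0=1-1/\ln^2S\le\gamma$. Create a state $(z,t)$ for every node $z$ and $0\le t\le D$. Moves increase $t$ by one, and terminal nodes wait until $t=D$. Add an absorbing *goal* with reward one and an absorbing *sink*. All other rewards are zero. At $t=D$, each switch has one *flagged* action leading to the goal. Every other action at that level leads to the sink.

Let $\mu_0$ be uniform on $2\lfloor\alpha k\rfloor+1$ new states. At each of them, a flagged action leads to $(\mathrm{root},0)$. The other actions lead to the goal with probability $\gamma_0^{D+1}(1-\ell^*)$, and otherwise to the sink.

There are $O(S/\ln S)$ states in all. Pad with unreachable absorbing states and with copies of unflagged actions. The expert is uniform over unflagged actions, and each switch is identified with its flagged pair.

When all flagged pairs are forbidden, the remaining actions at each state have equal value. This gives (E4).

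If $|C|\le\alpha k$, entering the network from an initial state is worth $\gamma_0^{D+2}(1-\ell_{X(C)}(\mathrm{root}))$. The expert obtains $\gamma_0^{D+2}(1-\ell^*)$. This gives (E1). At least half of the entry actions survive $C$, so (E2) holds with $c_1=2\gamma_0^{-D-2}=O(1)$.

Finally, replace the resulting kernel $P_0$ by $(1-\theta)I+\theta P_0$, where $I$ keeps the current state and
$$\theta=\frac{\gamma_0(1-\gamma)}{\gamma(1-\gamma_0)}\le\frac{\ln^2S}{H}.$$
Its Bellman equation with discount $\gamma$ rearranges to $V=(1-\gamma_0)r+\gamma_0P_0V$. All values are therefore preserved, and (E3) holds. ∎

### B.2 Finding a Planted Source

A *source* is a distribution with a random parameter. Consider $N$ independent sources. A uniformly random one, numbered $i^*$, has prior $\nu_1$. The others have prior $\nu_0$.

**Lemma B.2.** *Suppose the laws of $M$ samples from a source under the two priors are within total variation $1/20$. A procedure makes $n$ adaptive queries, each of which yields a sample from the queried source with probability at most $\theta$, and otherwise nothing. It outputs a list of at most $N/20$ indices. If the list contains $i^*$ with probability at least $1/2$, then $n>NM/(20\theta)$.*

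*Proof.* Suppose $n\theta\le NM/20$, and run the procedure with all priors equal to $\nu_0$. Let $G_i$ be the event that source $i$ is sampled at most $M$ times and is not listed. By Markov's inequality, the average over $i$ of $\Pr(G_i^c)$ is at most $1/20+1/20$.

The event $G_i$ depends on source $i$ only through its first $M$ samples. Changing that source's prior to $\nu_1$ thus changes $\Pr(G_i)$ by at most $1/20$. So $i^*$ is listed with probability at most $3/20$. ∎

### B.3 A Decoder That Forces Commitment

**Lemma B.3.** *Let $\alpha<2$. There are an integer $k\le S/\ln^3S$, a number $\lambda\in[S^{-\beta/4},1]$, and a network with at most $S/(2\ln^3S)$ nodes and moves and depth $O(\ln S)$. It has nodes $o(j,b)$ for $j\in[R]$ and $b\in\{0,1\}$, where $R\ge S^{1-\beta/4}$, such that:*

*(D1) For every $x\in\{0,1\}^R$, some $X$ with $|X|=k$ satisfies $\ell_X(o(j,x_j))\ge\lambda$ for all $j$.*

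*(D2) For every $X$ with $|X|\le\alpha k$, some $x\in\{0,1\}^R$ satisfies $\ell_X(o(j,x_j))\le\lambda$ and $\ell_X(o(j,1-x_j))=0$ for all $j$.*

*Proof.* Put $\eta=1-\alpha/2$. Let $m$ be a large constant and $q$ a large prime. We construct a code over $\mathbb F_q$ and a decoding circuit, and then turn the circuit into a network.

The circuit has *linear* gates $a_1g_1+a_2g_2$ and *choice* gates. On a codeword, all arguments of a choice gate will agree, and their common value is the value of the gate. Given a set of *known* inputs, a linear gate is known if both its arguments are known. A choice gate is known if at least one of its arguments is. Longer linear combinations are computed by balanced binary trees.

**Step 1: a Reed–Muller code.** Put $d_0=\lfloor(q-2)/m^2\rfloor$. View a message as the values on the grid $\{0,\dots,d_0\}^{m^2}$ of a polynomial $F$ with individual degrees at most $d_0$. Encode it by the values of $F$ on all of $\mathbb F_q^{m^2}$. The message length is $R=(d_0+1)^{m^2}\ge q^{m^2-1}$. Since $\deg F\le q-2$, every direction $w$ satisfies
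$$F(y)=-\sum_{z\ne0}F(y+zw).$$

Split the coordinates into $m$ blocks of size $m$. Let $g_{0,y}$ be the code symbol at $y$. For $1\le l\le m$, let $g_{l,y}$ be a choice among the sums $-\sum_{z\ne0}g_{l-1,y+zw}$, over the nonzero directions $w$ supported on block $l$. The outputs are the gates $g_{m,y}$ on the grid.

There are at least $q^{m-1}$ disjoint punctured lines through $y$ within block $l$. If $g_{l,y}$ is unknown, each contains an unknown gate of level $l-1$. By induction, at least $q^{(m-1)l}$ code symbols are then unknown among the points that agree with $y$ on all blocks after $l$. Thus all outputs are known if less than a $q^{-m}$ fraction of the symbols is unknown.

**Step 2: halving the unknown fraction.** There is a constant $d=d(\eta)$ such that, for all large $n$, some $d$-regular multigraph on $[n]$ has all nontrivial normalized eigenvalues at most $\sqrt{\eta/8}$ in absolute value (see Hoory et al., 2006).

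Place a word of length $n$ on the vertices. For each vertex, treat its $d$ neighboring symbols as the coefficients of a polynomial. Evaluate that polynomial at $\lceil2d/\eta\rceil$ points to form a *group* of new symbols. Any $d$ symbols of a group determine the coefficients linearly. Decode each old symbol by a choice over all groups containing it and all $d$-subsets of those groups.

Suppose a fraction $e\le1-\eta$ of the new symbols is unknown. The fraction $e'$ of groups with fewer than $d$ known symbols satisfies
$$e'\le\frac{e}{1-\eta/2}\le\min\{2e,\,1-\eta/2\}.$$
The unknown old symbols have no edge to any other group. By the expander mixing lemma, their fraction is at most
$$\frac\eta8\cdot\frac{e'}{1-e'}\le\frac e2.$$

Apply this encoding $\lceil m\log_2q\rceil$ times to the code of Step 1, and let $k$ be the final length. All outputs are now known whenever at least $\eta k$ inputs are known. For a constant $c$ depending only on $\alpha$, the circuit has at most $q^{m^2+cm}$ gates and wires. Each path contains at most $cm\log_2q$ linear gates, and the depth is $O(m\ln q)$.

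**Step 3: the network.** Create a switch $(y,\sigma)$ for every input position $y$ and every $\sigma\in\mathbb F_q$. Create a node $[g=\sigma]$, called a *claim*, for every gate and value. Its moves are as follows.

- For an input $y$, the single move leads to a uniformly random switch $(y,\sigma')$ with $\sigma'\ne\sigma$.
- For a linear gate, there is a move for each solution of $a_1\sigma_1+a_2\sigma_2=\sigma$. It leads to $[g_1=\sigma_1]$ or $[g_2=\sigma_2]$ with equal probability. One further move leads to LOSE.
- For a choice gate, there is a move to $[g'=\sigma]$ for each argument $g'$.

Put $\lambda=q^{-cm-1}$, and let $g_j$ be the $j$th output. The node $o(j,b)$ has a move to $[g_j=\sigma]$ for every $\sigma\ne b$. It has one further move, leading to LOSE with probability $\lambda$ and to WIN otherwise. Its loss is therefore never above $\lambda$.

For (D1), close the $k$ switches that spell the codeword of $x$. A false claim about an input has loss at least $1/q$. A false claim remains false through a choice gate, and with probability at least $1/2$ through a linear gate. So every false claim has loss at least $\lambda$.

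For (D2), call an input known if at most one of its switches is closed. At most $\alpha k/2=(1-\eta)k$ inputs are unknown, so every output is known. By induction, each known gate has a claim with zero loss. This induction does not require $X$ to resemble a codeword. Let $[g_j=\sigma_j]$ be such a claim. Set $x_j=\sigma_j$ if $\sigma_j\in\{0,1\}$, and $x_j=0$ otherwise.

The network has size at most $q^{m^2+cm+3}$. By Bertrand's postulate, choose $q$ within a factor two below $S^{1/(m^2+cm+4)}$. Then $R\ge S^{1-O(1/m)}$ and $\lambda\ge S^{-O(1/m)}$. A sufficiently large $m$ gives the stated parameters. ∎

### B.4 Proof of Theorem 6.1 for $\alpha<2$

Take the network of Lemma B.3. Let $N=2^t$ be the largest power of two not exceeding $SA/(2\ln^3S)$. Call the first $t$ outputs *index* positions and the other $R'=R-t$ outputs *data* positions.

A source has a parameter $\xi\in[-1,1]^{R'}$. A sample is a uniform data position $j$ together with a bit $b$ that equals one with probability $(1+\xi_j)/2$. Write $\bar\xi$ for the average of $|\xi_j|$.

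Add a root with one move for each $i\in\{0,1\}^t$. With probability $1/2$, move $i$ leads to $o(j,1-i_j)$ for a uniform index position $j$. Otherwise it draws $(j,b)$ from source $i$ and leads to $o(j,b)$.

**The priors.** Put $L=\lceil\ln S\rceil$ and $\tau=32c_1L^2\varepsilon/\lambda$. Then $\tau\le S^{-\beta/2}\le1/t$. Let $Z+L\sim\mathrm{Bin}(2L,1/2)$. The coordinates of $\xi$ are i.i.d. copies of $\tau Z/L$, conditioned on $Z$ being even under $\nu_0$ and odd under $\nu_1$.

We have $\mathbb E[(-1)^Zp(Z)]=0$ for every polynomial $p$ of degree below $2L$. So the priors agree on all moments of order below $2L$.

They differ in mean absolute value. Write $Z=Z'+Y$, where $Z'+L-1\sim\mathrm{Bin}(2L-2,1/2)$ and $Y+1\sim\mathrm{Bin}(2,1/2)$ are independent. For integer $z$, we have $\mathbb E[(-1)^Y|z+Y|]=-\tfrac12\mathbb 1\{z=0\}$. Hence
$$\mathbb E[|Z|\mid\text{odd}]-\mathbb E[|Z|\mid\text{even}]=\Pr(Z'=0)\ge\frac1{2L}.$$
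Let $m_0,m_1$ be the means of $|\xi_j|$ under the two priors, and put $\Delta=\tau/(8L^2)$. Then $m_1-m_0\ge4\Delta$. By Hoeffding's inequality, with probability $1-o(1)$ every source has $\bar\xi$ within $\Delta$ of its mean. Work on this event, and apply Lemma B.1 with
$$\ell^*=\frac\lambda4(1+m_1-\Delta).$$

**A feasible set of size $k$ exists.** Let $x$ spell $i^*$ on the index positions. On the data positions, let $x_j=1$ exactly when source $i^*$ has $\xi_j>0$. Take $X$ from (D1).

Move $i^*$ has loss at least $\frac\lambda4(1+\bar\xi)\ge\ell^*$, with $\bar\xi$ that of source $i^*$. Every other move differs from $i^*$ at an index position, so its loss is at least
$$\frac\lambda4\Big(\frac2t+1-\tau\Big)\ge\frac\lambda4(1+\tau)\ge\ell^*.$$
By (E1), $k^\star\le k$.

**Every correct output reveals $i^*$.** Given an output $C$ with $|C|\le\alpha k$, apply (D2) to $X(C)$. Let $\widehat i$ be the index part of the resulting $x$. This decoding uses no unknown parameter. If $\widehat i\ne i^*$, then move $\widehat i$ has loss at most
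$$\frac\lambda4(1+m_0+\Delta)\le\ell^*-\frac{\lambda\Delta}2=\ell^*-2c_1\varepsilon.$$
By (E2), $C$ is then not $\varepsilon$-feasible. A correct learner thus identifies $i^*$ with probability at least $2/3-o(1)$.

**The priors are hard to distinguish.** Take $M=\lfloor R'/(4\tau^2)\rfloor$ samples, and condition on their positions, whose law does not depend on the prior. By a Chernoff bound, with probability $1-o(1)$ each position occurs at most $1/\tau^2$ times.

Consider a position that occurs $n'\le1/\tau^2$ times, and write its bits as signs $z_l$. Their density relative to uniform signs is
$$\mathbb E\prod_l(1+\xi_jz_l)=\sum_{U\subseteq[n']}\mathbb E[\xi_j^{|U|}]\prod_{l\in U}z_l.$$
By orthonormality, the squared $L^2$ distance between the two densities is at most
$$\sum_{s\ge2L}\binom{n'}s(2\tau^s)^2\le\frac8{(2L)!}.$$
Summing over positions, the total variation is at most $o(1)+R'\sqrt{8/(2L)!}=o(1)$.

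Lemma B.2 and (E3) now give
$$n>\frac{NM}{20\theta}\ge\frac{H\,SA\,R\,\lambda^2}{\varepsilon^2\ln^{O(1)}S}\ge\frac{HS^{2-\beta}A}{\varepsilon^2}.\tag{8}$$
∎

### B.5 Proof of Theorem 6.1 for $\alpha\ge2$

We prove the two terms separately, each with enough slack to bound their sum.

**The term $HSA/\varepsilon^2$.** Let the root have $N=\lfloor SA/\ln^3S\rfloor$ moves, each leading to LOSE or WIN with equal probability. Take $k=0$ and $\ell^*=1/2$. By (E1), $k^\star=0$, so the learner returns $\varnothing$ with probability at least $2/3$.

Now lower the losing probability of a single move by $2c_1\varepsilon$. By (E2), the learner must return $\varnothing$ with probability at most $1/3$. By the chain rule and Pinsker's inequality, each move must therefore be sampled $\Omega(1/\varepsilon^2)$ times in expectation in the first instance. Thus
$$n=\Omega\Big(\frac N{\theta\varepsilon^2}\Big)=\Omega\Big(\frac{HSA}{\varepsilon^2\ln^5S}\Big).$$

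**The term $HS^2A/\varepsilon$.** Put $q=\lfloor S^{\beta/10}\rfloor$ and $R=\lfloor S/q^2\rfloor$. Choose $t$ so that $N=q^t\in(SA/q^2,SA/q]$. Then $t=O(1)$. For a large constant $\Lambda$ chosen below, set
$$w=\lceil R/\Lambda\rceil,\qquad k=(t+1)w,\qquad B=\lceil\alpha(t+1)\rceil,\qquad\kappa=B^{-2t}.$$

*The network.* Create $R$ switches called *leaves*. For every $(l,\sigma)\in[t]\times[q]$, create a *selector* node with $w$ moves to $w$ private switches. Its loss is one if all these switches are closed, in which case we call it *active*. Otherwise its loss is zero. A set of at most $\alpha k$ switches activates at most $B$ selectors.

A random map $[t]\times[q]\to[B^2]$ is injective on a given set of at most $B$ selectors with probability at least $1/2$. So there is a family $\mathcal F$ of $O(\ln S)$ maps containing an injective one for every such set.

The root has a move for each $f\in\mathcal F$, leading to a node $(f,b)$ with $b$ uniform in $[B^2]^t$. Each node $(f,b)$ has a move for every $i\in[q]^t$, acting as follows.

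- With probability $1/2$, draw a uniform $(l,\sigma)$. Go to that selector if $f(l,\sigma)=b_l$ and $\sigma\ne i_l$.
- With probability $\rho/2$, where $\rho$ is set below, sample source $i$. A sample is a uniform $j\in[R]$ and a coin with heads probability $\xi_j$. Go to leaf $j$ on heads.
- In all remaining cases, go to WIN.

The network has $O(S/q)$ nodes and $O(SA\ln S/q)$ moves, so Lemma B.1 applies.

*The priors.* Let $L=\lceil10/\beta\rceil$ and $a_s=\Lambda^{s-L}$ for $0\le s\le L$. For every polynomial $p$ of degree below $L$, Lagrange interpolation gives
$$p(a_0)=\sum_{s=1}^L\omega_sp(a_s),\qquad\omega_s=\prod_{s'\in[L]\setminus\{s\}}\frac{a_0-a_{s'}}{a_s-a_{s'}}.$$
As $\Lambda\to\infty$, we have $\omega_1\to1$ and $\omega_s\to0$ for $s\ge2$. Let $\omega_s^\pm$ denote positive and negative parts.

The coordinates of $\xi$ are i.i.d. under both priors.

- Under $\nu_1$, a coordinate equals $a_s$ with probability $\omega_s^+a_0/(2a_s)$ for $s\ge1$.
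- Under $\nu_0$, it equals $a_0$ with probability $1/2$, and equals $a_s$ with probability $\omega_s^-a_0/(2a_s)$ for $s\ge1$.

In both cases the remaining mass is at zero. The interpolation identity shows that the moments of orders $1,\dots,L$ agree. Moreover, as $\Lambda\to\infty$,
$$\Pr_{\nu_1}(\xi_j\ne0)\le\frac{1+o(1)}{2\Lambda},\qquad\mathbb E_{\nu_1}\xi_j=(1+o(1))\frac{a_0}2,\qquad\mathbb E_{\nu_0}[\xi_j\mathbb 1\{\xi_j>a_0\}]=o(a_0).$$
Also $\alpha k/R=O(1/\Lambda)$. Fix $\Lambda$ large enough. By Hoeffding's inequality, the following hold with probability tending to one as $S\to\infty$:

1. Source $i^*$ has at most $w$ nonzero coordinates, and its coordinates average at least $a_0/4$.
2. Every other source satisfies $\frac1R\sum_{j\in U}\xi_j\le\kappa a_0/8$ for all $U$ with $|U|\le\alpha k$.

Set $\rho=32c_1\varepsilon/(\kappa a_0)$ and $\ell^*=\kappa\rho a_0/8=4c_1\varepsilon$. Note that $\rho\le1/(tq)$.

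*A feasible set of size at most $k$ exists.* Activate the selectors $(l,i^*_l)$, and close the leaves on which source $i^*$ is nonzero. Under any $f$, with probability $\kappa$ we have $b_l=f(l,i^*_l)$ for all $l$. At that node, move $i^*$ has loss at least $\rho a_0/8$. Every other move has loss at least $1/(2tq)\ge\rho a_0/8$. The root therefore has loss at least $\ell^*$.

*Every correct output lists $i^*$.* Given $|C|\le\alpha k$, choose $f\in\mathcal F$ injective on the active selectors. For each $b$, define $i(b)$ coordinatewise. If an active selector $(l,\sigma)$ has $f(l,\sigma)=b_l$, put $i(b)_l=\sigma$. Otherwise put $i(b)_l=1$.

At $(f,b)$, move $i(b)$ never reaches an active selector. If $i^*$ is not among the at most $1/\kappa$ indices $i(b)$, property 2 bounds the root's loss by
$$\frac\rho2\cdot\frac{\kappa a_0}8=\ell^*-2c_1\varepsilon.$$
By (E2), a correct output thus yields a list of constant size that contains $i^*$.

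*The priors are hard to distinguish.* Among $M=\lfloor R^{1-1/L}\rfloor$ samples, some position occurs more than $L$ times with probability at most $R(M/R)^{L+1}\le R^{-1/L}$. Otherwise the coin outcomes have the same law under both priors, because their probabilities are polynomials of degree at most $L$ in each coordinate.

A query needs a source sample with probability at most $\theta\rho$. Lemma B.2 therefore gives
$$n>\frac{NM}{20\theta\rho}=\Omega\Big(\frac{HS^{2-\beta/2}A}{\varepsilon\ln^2S}\Big).$$
The larger of the two bounds exceeds $S^{-\beta}\Psi_\alpha$. In all our instances, the promise on the expert holds by (E4). ∎

### B.6 Proof of Theorem 6.2

Repeat Section B.4 with a trivial decoder. Set $R=k=\lfloor S/(3\ln^3S)\rfloor$ and $\lambda=1$, and let the nodes $o(j,b)$ themselves be switches. Property (D1) holds. Property (D2) holds for every $X$ that closes at most one switch for each $j$.

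Change the embedding of Lemma B.1 in two ways. First, the expert takes one fixed unflagged action at each state. Second, half of the initial mass is spread uniformly over $R$ new *guard* states. At guard $j$, one non-expert action leads with equal probability to the level-$D$ copies of $o(j,0)$ and $o(j,1)$. All its other actions lead to the goal with probability $\gamma_0/2$, and otherwise to the sink.

Closing one of the two switches makes all actions at the guard tie. Hence the feasible set of Section B.4 remains feasible, and $k^\star\le R$.

Suppose $C$ contains neither the special action at guard $j$ nor either of its switches. That guard then contributes $\gamma_0^2/(4R)>\varepsilon$ to $J_P(C)-v$. No initial state contributes a negative amount, since the expert's actions are never forbidden.

An $\varepsilon$-feasible set of size at most $R$ must therefore contain exactly one of these three pairs for each $j$, and nothing else. Apart from these switches, it leaves the network and its entry actions intact. So (D2) and (E2) both apply, and the rest of Section B.4 is unchanged. With $\lambda=1$ and $R=\Theta(S/\ln^3S)$, the second inequality in (8) gives
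$$n\ge\frac{HS^2A}{\varepsilon^2\ln^{O(1)}S}.$$
∎
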